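# Distance Estimation from Metric-Valued Hash Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $k$-valued hashing scheme for a metric space $(X,d)$ is a distribution on functions $h$, each mapping $X$ to a metric space $(M,\delta)$ with at most $k$ points. It has distortion $D$ if for all $x,y$,

$$d(x,y)\le \mathbf E[\delta(h(x),h(y))]\le D\cdot d(x,y).$$

For $k=2$ this is an embedding into $\ell_1$. Charikar's scheme for the Earth Mover Distance uses a larger range. We ask how much a larger range can reduce the distortion, and answer this in two settings.

1. On a convex subset of a normed space, the optimal distortion is exactly the same for every finite $k\ge2$. Hence distortion $\Omega(\log n)$ is necessary for the Earth Mover Distance over some $n$-point metrics, however large $k$ is.
2. For $2\le k\le n$, the worst-case distortion over $n$-point metrics of aspect ratio at most $2^{(\log k)^{1/3}}\log n$ is
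$$\Theta\left(\min\left\{\log\frac{2n}{k},\ \frac{\log n}{\log\log 2k}\right\}\right).$$
With no bound on the aspect ratio, the formula still holds for $k\ge n^{1-1/\log\log n}$, so constant distortion requires $k=\Omega(n)$. For smaller $k$ it is correct within a factor $O(\log\log 2k)$, and we show that it is not correct within a constant factor.

## 1. INTRODUCTION

A standard way to estimate distances in a large collection of objects is to replace each object by a short random hash value. In locality sensitive hashing, as formulated by Charikar [8], two hash values are only tested for equality. He showed that with this test a large range is of no help. Any scheme can be turned into a one-bit scheme at the price of halving all distances, so only $\ell_1$ distances can be estimated.

To handle the Earth Mover Distance (**EMD**), the same paper relaxes the definition. Hash values become points of a metric space, and the estimate is the distance between them. The rounding algorithm of Kleinberg and Tardos [17] gives a scheme of this kind. The reduction to one bit no longer applies, and it is natural to ask what the relaxation has gained.

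**Definition 1.** *A $k$-valued scheme on a finite metric space $(X,d)$ is a distribution on maps $h:X\to(M_h,\delta_h)$, where each $M_h$ is a metric space with at most $k$ points. Its estimate is*

$$\rho(x,y)=\mathbf E_h[\delta_h(h(x),h(y))].$$

*We write $D_k(X)$ for the infimum of the numbers $D$ such that $d\le\rho\le D\cdot d$ for some $k$-valued scheme. For infinite $X$, we take the supremum over finite subsets.*

The ranges may depend on $X$ and may vary with $h$. By mixing and rescaling, a nonnegative combination of $k$-valued estimates is again a $k$-valued estimate. The 2-valued estimates form the cut cone, so $D_2(X)$ is the distortion of $X$ in $\ell_1$. Its worst case on $n$ points is $\Theta(\log n)$, by Bourgain [6] and Linial, London and Rabinovich [19]. At the other extreme, $D_n(X)=1$.

Applying Bourgain's theorem to each range gives

$$D_k(X)\ge D_2(X)/O(\log k). \tag{1}$$

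This leaves open whether every $n$-point metric has a constant-distortion scheme with $n^{0.01}$ values. It also says nothing about schemes for **EMD** with $n$ values, such as the one in [8].

Throughout, logarithms are to base 2 and $B(x,r)$ is a closed ball. The *aspect ratio* of a metric is the ratio of its largest distance to its smallest nonzero distance.

### 1.1 Our Results

In Section 2, we prove that every convex subset $K$ of a normed space satisfies

$$D_k(K)=D_2(K)\qquad\text{for all }k\ge2.$$

Thus the reduction to one bit survives the relaxation, with no loss. The reason is that a $k$-valued function on a fine grid is nearly two-valued in a typical small window. This is a discrete, quantitative counterpart of the structure theorem for partitions of finite perimeter [3], and the proof uses coarse differentiation (see Lee and Raghavendra [18]). Andoni, Krauthgamer and Razenshteyn [4] proved a related equivalence between threshold sketches for norms and embeddings into $\ell_{1-\epsilon}$. Their loss grows with the size of the sketch.

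In Section 3, we deduce that the logarithmic distortion for **EMD** cannot be improved by any scheme with a finite range. This was known for embeddings into $\ell_1$ (Khot and Naor [16]) and for schemes in which $h(P)$ is a sample from $P$ (Karloff *et al* [15]).

Sections 4 and 5 concern $n$-point metrics, where a larger range does help. For aspect ratio at most $2^{(\log k)^{1/3}}\log n$, we show that the worst case of $D_k$ has order

$$\min\left\{\log\frac{2n}{k},\ \frac{\log n}{\log\log 2k}\right\}. \tag{2}$$

So $b$-bit hash values gain a factor of order $\log b$, until $b$ is nearly large enough to name the point. One metric gives the lower bound for every $k$. The upper bound $O(\log(2n/k))$ holds for all metrics. It is implicit in the local-global embedding of Charikar, Makarychev and Makarychev [9]. The other upper bound follows Matoušek's idea [20] of taking a maximum over coordinates that each succeed rarely.

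The main new step is the lower bound. The closest earlier result is due to Altschuler *et al* [2]. They show that a random regular graph has Poincaré constant $O(\log\log k)$ with respect to a $k$-point space fixed *before* the graph is drawn. A hashing scheme chooses its ranges afterwards, so we need an inequality for all $k$-point spaces at once. This difference accounts for the first term of (2).

In Section 5.1, we combine the two techniques to show that some restriction on the aspect ratio is necessary. For each $k$ and all large enough $n$, there is an $n$-point metric with $D_k=\Omega(\log n/(\log\log 2k)^{5/6})$. We do not determine the exact worst case for unrestricted aspect ratio when $k<n^{1-1/\log\log n}$.

## 2. HASH FUNCTIONS ON CONVEX SETS

We use the size of the range only through the following lemma, which makes the triangle inequality strict.

**Lemma 1.** *For every metric $\delta$ on at most $k$ points, $k\ge2$, there is a metric $\delta'$ with $\delta/2\le\delta'\le\delta$ and*

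$$\delta'(a,c)\le\delta'(a,b)+\delta'(b,c)-\frac{\min\{\delta'(a,b),\delta'(b,c)\}}{2\log k}.$$

*Proof.* We use the standard chain construction. Let $p=1+1/\log k$, and let $\delta'(a,b)$ be the minimum of $(\sum_i\delta(a_i,a_{i+1})^p)^{1/p}$ over chains from $a$ to $b$. Clearly $\delta'\le\delta$. An optimal chain needs fewer than $k$ steps, so Hölder's inequality gives $\delta\le k^{1-1/p}\delta'\le2\delta'$.

Let $\alpha\ge\beta$ be the two numbers $\delta'(a,b)$ and $\delta'(b,c)$. Concatenating chains and using the convexity of $(1+t^p)^{1/p}$ on $[0,1]$, we get

$$\delta'(a,c)\le(\alpha^p+\beta^p)^{1/p}\le\alpha+\beta-(2-2^{1/p})\beta.$$

Finally, $2-2^{1/p}\ge1-1/p\ge1/(2\log k)$. □

**Lemma 2.** *Let $\mu$ be a probability distribution on a finite metric space. There is a set $A$ of one or two points such that $a$ is within $2t$ of $A$ whenever $\mu(B(a,t))>1/3$.*

*Proof.* Call such balls heavy. Choose a heavy ball of least radius. If some heavy ball is disjoint from it, choose also one of least radius among those. No three heavy balls are disjoint, so every heavy ball meets a chosen ball of no larger radius. Let $A$ be the set of chosen centers. □

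**Lemma 3.** *Let $\rho$ be a $k$-valued estimate on $\mathbb Z_m^s$, and let $R=\sum_{b=1}^s\mathbf E_x[\rho(x,x+e_b)]$. Let $q,J$ be positive integers, and let $S$ contain at least half of $\mathbb Z_m^s$. For $u,u'\in\{0,\dots,q\}^s$, put*

$$N(u,u')=\mathbf E_{0\le j<J,\ x\in S}\left[2^{-j}\rho(x+2^ju,\,x+2^ju')\right].$$

*Then some 2-valued estimate differs from $N$ by at most $3200\,sqR\log k/J$ on every pair.*

*Proof.* Fix a hash function $h$ with range metric $\delta$. Let $R(h)=\sum_b\mathbf E_x[\delta(h(x),h(x+e_b))]$, and take $\delta'$ from Lemma 1. Let $r=10sq$. With $x$ uniform in $\mathbb Z_m^s$ and $v$ uniform in $\{-r,\dots,r\}^s$, define

$$a_j=2^{-j}\,\mathbf E\,\delta'(h(x),h(x+2^jv)),\qquad b_j=2^{-j}\,\mathbf E\min_{\pm}\delta'(h(x),h(x\pm2^jv)).$$

Apply Lemma 1 to the values of $h$ at $x-2^jv$, $x$ and $x+2^jv$. Averaging gives $a_{j+1}\le a_j-b_j/(4\log k)$. The triangle inequality gives $a_0\le rR(h)$. Hence

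$$\sum_{j<J}b_j\le40\,sqR(h)\log k. \tag{3}$$

Fix $j$, and take all balls in the metric $\delta'$. Let $\mu_x$ be the distribution of $h(x+2^jv)$. Let $\tau(x)$ be the least $t\ge0$ with $\mu_x(B(h(x),t))\ge2/5$. Each of $h(x+2^jv)$ and $h(x-2^jv)$ is at distance at least $\tau(x)$ from $h(x)$ with probability at least $3/5$. So both are with probability at least $1/5$, and

$$\mathbf E_x[\tau(x)]\le5\cdot2^jb_j. \tag{4}$$

Let $A_{j,x}$ be the set given by Lemma 2 for $\mu_x$. Consider $y=x+2^ju$ with $u\in\{0,\dots,q\}^s$. The total variation distance between $v$ and $v+u$ is at most $sq/(2r+1)<1/20$. The same is then true of $\mu_x$ and $\mu_y$. Thus $\mu_x(B(h(y),\tau(y)))>1/3$, and so $\delta(h(y),A_{j,x})\le4\tau(y)$. By (3) and (4),

$$\mathbf E_{j,x}\left[2^{-j}\delta(h(x+2^ju),A_{j,x})\right]\le800\,sqR(h)\log k/J.$$

Conditioning on $x\in S$ at most doubles this bound.

The 2-valued scheme picks $h$, $j$ and $x\in S$. It maps $u$ to the point of $A_{j,x}$ nearest to $h(x+2^ju)$, and gives $A_{j,x}$ the metric $2^{-j}\delta$. Adding the errors at $u$ and $u'$ and averaging over $h$ proves the lemma. □

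**Theorem 1.** *Fix a norm on $\mathbb R^s$, a finite set $F\subset\mathbb Z^s$ and $\theta\in(0,1)$. There is a constant $C$ such that for all $k\ge2$ and $m\ge k^C$,*

$$D_k(\{0,\dots,m-1\}^s)\ge(1-\theta)D_2(F).$$

*Consequently, $D_k(K)=D_2(K)$ for every convex subset $K$ of a normed space and every $k\ge2$.*

*Proof.* Translate $F$ into some $\{0,\dots,q\}^s$. Let $\rho$ be a $k$-valued estimate on the grid with distortion $D$. We may assume $D\le D_2(F)$.

Identify the grid with $\mathbb Z_m^s$. A fraction $1/m$ of the pairs $(x,x+e_b)$ wrap around, and these have length $(m-1)\|e_b\|$. Hence $R\le2D\sum_b\|e_b\|$. We can therefore choose $J=O(\log k)$ so that the error in Lemma 3 is at most $\theta/2$ times the least nonzero distance in $F$.

Let $S$ consist of the points with all coordinates less than $m-q2^J$. For suitable $C$ we have $m\ge2sq2^J$, so $S$ contains at least half the grid. For $x\in S$ no point $x+2^ju$ wraps around, so

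$$\|u-u'\|\le N(u,u')\le D\|u-u'\|.$$

Lemma 3 now gives $D_2(F)\le D(1+\theta/2)/(1-\theta/2)\le D/(1-\theta)$.

For the second statement, let $F_0\subset K$ be finite and identify its affine hull with $\mathbb R^s$. The convex hull of $F_0$ has an interior point, so $K$ contains a scaled copy of every grid. An arbitrarily small perturbation of $F_0$ is a scaled subset of $\mathbb Z^s$. Hence $D_k(K)\ge D_2(F_0)$. The inequality $D_k(K)\le D_2(K)$ is trivial. □

## 3. THE EARTH MOVER DISTANCE

Let $L$ be a metric space with $n$ points, and let $\mathcal P(L)$ be the set of all probability distributions on $L$, with the metric **EMD**. By linear programming duality,

$$\mathbf{EMD}(P,Q)=\max\Big\{\sum_i f(i)(p_i-q_i):\ f\text{ is 1-Lipschitz on }L\Big\}.$$

This is a norm of $P-Q$, so Theorem 1 applies to $\mathcal P(L)$. We use three known facts.

1. If $L$ is a Hamming cube, then the $\ell_1$ distortion of $\mathcal P(L)$ is $\Omega(\log n)$ [16]. The same holds if $L$ is a square planar grid [13].
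2. If all finite subsets of $\mathbb R^s$ with a seminorm $N$ embed isometrically in $\ell_1$, then for some measure $\nu$ [11, Section 8.3],
$$N(w)=\int|\langle\xi,w\rangle|\,d\nu(\xi). \tag{5}$$
3. The **EMD** norm has the form (5) if and only if $L$ is isometric to a subset of a weighted tree [14].

Together with Theorem 1 and the fact that the cut cone is closed, these give the following.

**Corollary 1.** *For every finite $k\ge2$, we have $D_k(\mathcal P(L))=D_2(\mathcal P(L))$. This distortion is $\Omega(\log n)$ for the Hamming cube and the square planar grid, with a constant independent of $k$. It equals 1 if and only if $L$ is a subset of a tree metric.*

With the tree embeddings of Fakcharoenphol, Rao and Talwar [12], the scheme of [8] has distortion $O(\log n)$. In the worst case it is therefore optimal, up to a constant factor, among all schemes with a finite range.

## 4. HASH FUNCTIONS FOR FINITE METRIC SPACES

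**Theorem 2.** *Let $X$ have $n$ points and let $2\le k\le n$.*

*(a) $D_k(X)=O(\log(2n/k))$.*

*(b) If $X$ has aspect ratio at most $2^{(\log k)^{1/3}}\log n$, then $D_k(X)=O(\log n/\log\log 2k)$.*

Part (a) follows the construction in [9], which builds on the rounding procedure of Calinescu, Karloff and Rabani [7]. We give the argument in the form needed here.

*Proof of (a).* Assume $k<n$ and let $m=\lceil n/k\rceil$. Let $r(x)$ be the least radius with $|B(x,r(x))|\ge m$. This function is positive and 1-Lipschitz.

Scan the points in increasing order of $r(x)$, keeping $x$ if $B(x,r(x))$ is disjoint from the balls of the points already kept. At most $k$ points are kept, and each $x$ is within $2r(x)$ of a kept point $\sigma(x)$.

Choose a random order of $X$ and a uniform $\alpha\in(0,1)$. Let $c(x)$ be the first point of $B(x,\alpha r(x))$, and put $h(x)=\sigma(c(x))$. Since $r(c(x))\le2r(x)$, we have $d(x,h(x))\le5r(x)$. Let $\rho_1$ be the estimate of this scheme, with the metric $d$ on its range.

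Fix $x,y$ with $r(x)\le r(y)$, and write $d=d(x,y)$. Put

$$a_z=\min\{1,d(x,z)/r(x)\},\qquad b_z=\min\{1,d(y,z)/r(y)\}.$$

Since $r(y)\le r(x)+d$, we have $|a_z-b_z|\le2d/r(x)$. Fewer than $2m$ points $z$ have $\min\{a_z,b_z\}<1$. List them in increasing order of this minimum.

If $c(x)\ne c(y)$, the first point $z$ in the union of the two random balls lies in only one of them. Then $\alpha$ lies between $a_z$ and $b_z$, and in the random order $z$ precedes all points listed before it. So this event has probability at most $(2d/r(x))\sum_{i\le2m}1/i$. Always $d(h(x),h(y))\le6d+10r(x)$. Hence $\rho_1(x,y)=O(d\log m)$. Also, $\rho_1(x,y)\ge d/2$ whenever $d\ge20r(y)$.

For the remaining pairs we use the first $\ell=\lceil\log m\rceil$ levels of Bourgain's embedding. Let $A_i$ contain each point independently with probability $2^{-i}$, and put

$$\rho_2(x,y)=\sum_{i=1}^{\ell}\mathbf E\,|d(x,A_i)-d(y,A_i)|,$$

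where an empty $A_i$ contributes zero. This is an $\ell_1$ distance, hence a 2-valued estimate, and $\rho_2(x,y)\le\ell d$.

Let $t_i$ be the least radius at which the balls about $x$ and $y$ both have at least $2^i$ points, capped at $d/4$. Then $t_0=0$ and $t_\ell\ge\min\{d/4,r(y)\}$. Suppose $t_{i-1}<t_i$. One of the two open balls of radius $t_i$ has fewer than $2^i$ points. The closed ball of radius $t_{i-1}$ about the other center is disjoint from it and has at least $2^{i-1}$ points. With probability at least $\frac14\cdot\frac13$, the set $A_i$ misses the first ball and meets the second. So the $i$th term is at least $(t_i-t_{i-1})/12$.

Summing, $\rho_2(x,y)\ge d/240$ whenever $d<20r(y)$. The estimate $2\rho_1+240\rho_2$ proves (a). □

For (b) we use a result of Mendel and Naor [21, Lemma 3.1]. For every $\Delta>0$, there is a random partition $P$ of $X$ into parts of diameter at most $\Delta$ such that

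$$\mathbf{Pr}[B(x,\tau)\subseteq P(x)]\ge n^{-16\tau/\Delta}\qquad\text{for all }x\text{ and }0<\tau\le\Delta/8. \tag{6}$$

*Proof of (b).* By (a), we may assume that $k$ exceeds a large constant. Scale the least distance to 1 and let $\Gamma=\log n/\log\log k\ge1$. Consider the scales $\Delta_i=2^i\Gamma$, $i\ge0$, that are smaller than the diameter. There are $I=O((\log k)^{1/3})$ of them.

At scale $\Delta_i$, draw $P$ as in (6) and an independent random bit $\xi$ for each part. Set

$$f(x)=\xi_{P(x)}\cdot\min\{2^i,\lfloor64\,d(x,X\setminus P(x))\rfloor\}.$$

Whether or not $x$ and $y$ share a part, $|f(x)-f(y)|\le65\,d(x,y)$. Let $h$ list $t=\lceil4(\log k)^{1/4}\rceil$ independent copies of $f$ for each scale, with the $\ell_\infty$ metric on its range. The range has at most $2^{I^2t}\le k$ points. Call the estimate $\rho$.

Suppose $\Delta_i<d(x,y)\le2\Delta_i$. Then $x$ and $y$ lie in different parts at scale $\Delta_i$. Apply (6) with $\tau=2^i/64$. Each copy has $f(x)=2^i$ and $f(y)=0$ with probability at least $\frac14(\log k)^{-1/4}$. Some copy succeeds with probability at least $1/2$, so $\rho(x,y)\ge d(x,y)/(4\Gamma)$.

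Pairs with $d(x,y)\le\Gamma$ are handled by the uniform metric, which is a 2-valued estimate. Thus $4\Gamma\rho+\Gamma\cdot\mathbf 1[x\ne y]$ has distortion at most $261\Gamma$. □

## 5. LOWER BOUNDS FOR FINITE METRIC SPACES

Let $V$ be a set of $n$ vertices. A family $\Pi=(\pi_1,\dots,\pi_T)$ of permutations of $V$ defines a graph with the $nT$ edges $(x,\pi_i(x))$. We call $\Pi$ *random* if its members are independent and uniform. For $h:V\to(M,\delta)$, let $R_\Pi(h)$ be the average of $\delta(h(x),h(y))$ over these edges. Let $A(h)$ be its average over all pairs.

We also fix a regular multigraph $H$ on $V$ with degree $O(1)$ and edge expansion $\Omega(1)$, and define $R_H(h)$ likewise. If $Z\subseteq M$ and at least $n/50$ vertices satisfy $\delta(h(x),Z)\le r$, then

$$\mathbf E_x[\delta(h(x),Z)]\le r+O(R_H(h)). \tag{7}$$

To see this, apply edge expansion to the sets $\{x:\delta(h(x),Z)>t\}$ and integrate over $t\ge r$.

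The idea is that a hash function which makes edges much shorter than typical pairs lets us predict the edges from a short description. Chen and Tan [10, Lemma 3.7] use a count of this kind for partitions with a sparse relation on the parts.

**Lemma 4.** *Fix sets $N_x\subseteq V$ of size at most $\beta n$, where $\beta\le1/e$. For random $\Pi$, the probability that $\pi_i(x)\in N_x$ for at least $\alpha nT$ pairs $(x,i)$ is at most $2^{nT}(e\beta)^{\alpha nT}$.*

*Proof.* One permutation sends $u$ given vertices into their sets with probability at most $(\beta n)^u(n-u)!/n!\le(e\beta)^u$. Multiply over the permutations and sum over the at most $2^{nT}$ sets of pairs. □

We first treat small ranges, using a graph of logarithmic degree.

**Lemma 5.** *Let $2\le\kappa\le\sqrt n$ and $T\ge\log4\kappa$. With probability at least $1-2^{-n}$ over random $\Pi$, every map $g$ from $V$ to any metric space with at most $\kappa$ points satisfies*

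$$A(g)=O(R_\Pi(g)+R_H(g)).$$

*Proof.* Let $N_x=\{y:\delta(g(x),g(y))\le2R_\Pi(g)\}$. By Markov's inequality, $\pi_i(x)\in N_x$ for at least half the pairs $(x,i)$.

The family $(N_x)$ is determined by a map $V\to\{1,\dots,\kappa\}$ and a relation on $\{1,\dots,\kappa\}$. So there are at most $\kappa^n2^{\kappa^2}\le(2\kappa)^n$ possible families. By Lemma 4, a fixed family with all $|N_x|\le n/50$ captures half the pairs with probability at most $2^{-nT}$.

Hence, with probability at least $1-2^{-n}$, every $g$ has a vertex $x$ with $|N_x|>n/50$. Apply (7) with $Z=\{g(x)\}$ and use the triangle inequality. □

This count fails when $k$ is close to $n$, because there are too many relations on the range. The next lemma uses a graph of constant degree to shrink the range first.

**Lemma 6.** *Let $T=1000$. With probability $1-o(1)$ over random $\Pi$, the following holds for every $k\le n/2$ and every map $h$ from $V$ to any metric space $M$ with at most $k$ points. There is a set $Z\subseteq M$ with $|Z|\le n^{1/4}$ and*

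$$\mathbf E_x[\delta(h(x),Z)]=O(\lambda R_\Pi(h)+R_H(h)),\qquad\text{where }\lambda=\left\lceil\frac{\log n}{\log(n/k)}\right\rceil.$$

*Proof.* Let $t=20R_\Pi(h)$. Call $a\in M$ *light* if at most $n^{3/4}$ vertices are mapped into $B(a,\lambda t)$. We claim that, with probability $1-o(1)$, no $h$ gives light values to more than $n/10$ vertices.

Suppose $h$ does. We grow regions in $M$, in the manner of Awerbuch [5]. Start with $W=M$. While $W$ contains a light value $a$, let $w_i=|W\cap B(a,it)|$. Since $w_0\ge1$ and $w_\lambda\le k<(n/k)^\lambda$, some $i<\lambda$ has $w_{i+1}\le(n/k)w_i$. Record the *cluster* $W\cap B(a,it)$ and its *halo* $W\cap B(a,(i+1)t)$, and delete the cluster from $W$. The clusters are disjoint, so the halos have total size at most $n$.

Let $N_x$ be the preimage of the halo of the cluster containing $h(x)$. If there is no such cluster, let $N_x$ be empty. Each halo lies in $B(a,\lambda t)$ for a light $a$, so $|N_x|\le n^{3/4}$.

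Suppose $h(x)$ is light and $\delta(h(x),h(y))\le t$. The first cluster to contain one of these two values has the other in its halo. So $y\in N_x$ or $x\in N_y$. At most $nT/20$ edges have image length greater than $t$, so this applies to at least $nT/20$ edges. Hence, for $\Pi$ or for the family of inverse permutations, at least $nT/40$ pairs $(x,i)$ have $\pi_i(x)\in N_x$.

Now label $M$ by integers in $\{1,\dots,n\}$. The family $(N_x)$ is determined by $h$, the assignment of values to clusters, and a list of at most $n$ pairs (cluster, member of its halo). Over all $k$ and all metrics, this leaves at most $n^n(n+1)^n(n^2+1)^n\le n^{5n}$ families. By Lemma 4, the claim fails with probability at most

$$2n^{5n}\cdot2^{1000n}(en^{-1/4})^{25n}=o(1).$$

Finally, choose a maximal disjoint family of balls $B(a,\lambda t)$ whose centers are not light, and let $Z$ be the set of centers. Then $|Z|\le n^{1/4}$, and every value that is not light lies within $2\lambda t$ of $Z$. The claim and (7) finish the proof. □

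**Theorem 3.** *For every $n\ge2$ there is an $n$-point metric $X$ of aspect ratio at most $\log n$ such that, for all $2\le k\le n$,*

$$D_k(X)=\Omega\left(\min\left\{\log\frac{2n}{k},\ \frac{\log n}{\log\log2k}\right\}\right).$$

*Proof.* Since $D_k\ge1$, we may assume that $n$ is large and $k\le n/2$. For $1\le\ell\le\lceil\log\log n\rceil$, draw a random family $\Pi_\ell$ of $500\cdot2^\ell$ permutations. Fix an outcome in which $\Pi_1$ satisfies Lemma 6 and each $\Pi_\ell$ satisfies Lemma 5 with $\kappa=\min\{2^{2^\ell},\lfloor\sqrt n\rfloor\}$.

Give the edges of $H$ length 1 and the edges of $\Pi_\ell$ length $\ell$. Let $d$ be the shortest path metric, truncated at $\log n$.

Each vertex meets $O(2^\ell)$ edges of length $\ell$. So for a large constant $C$, the sum of $C^{-\text{length}}$ over the edges at a vertex is at most $1/2$. The same sum over all walks from a vertex is then at most 2. Hence a ball of radius $r<\log n$ has at most $2C^r$ points, and the average distance is $\Omega(\log n)$.

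Let $h$ have at most $k$ values, and put $\ell=\lceil\log\log2k\rceil$. Take $Z$ from Lemma 6. Let $g(x)$ be the point of $Z$ nearest to $h(x)$, and let $\eta=\mathbf E_x[\delta(h(x),g(x))]$. Our graphs are regular, so replacing $h$ by $g$ changes each of $A$, $R_H$ and $R_{\Pi_\ell}$ by at most $2\eta$. Applying Lemma 5 to $g$ and bounding $\eta$ by Lemma 6 gives

$$A(h)=O\big(\lambda R_{\Pi_1}(h)+R_H(h)+R_{\Pi_\ell}(h)\big).$$

Take expectations over a scheme of distortion $D$. The left side becomes $\Omega(\log n)$ and the right side $O(D(\lambda+\ell))$. Thus $D=\Omega(\log n/(\lambda+\ell))$, as required. □

Theorems 2 and 3 establish (2). When $k\ge n^{1-1/\log\log n}$, the minimum in (2) has the order of its first term. In that range Theorem 2(a) matches the lower bound for all metrics.

### 5.1 Large Aspect Ratio

The proof of Theorem 3 pays about $\log\log k$ for one long edge. We now replace the long edges by fine grids, on which Lemma 3 restricts every $k$-valued scheme.

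Let $U\subset\{\pm1\}^s$ be a multiset of size $O(s^2)$ whose uniform element has 4-wise independent uniform coordinates [1]. By flipping coordinates and adding negatives, we may assume that $U=-U$ and that $U$ contains the all-ones vector $\mathbf 1$. Let $G=U\cup\{\pm e_1,\dots,\pm e_s\}$.

**Lemma 7.** *Fix $s$ and $k$, and let $m=4^J$ be large enough. If a $k$-valued estimate $\rho$ on $\mathbb Z_m^s$ has $\rho(x,x+g)\le1$ for all $x$ and all $g\in G$, then $\mathbf E_{x,y}[\rho(x,y)]\le2m$.*

*Proof.* Suppose there are counterexamples for infinitely many $J$. For $w\in\mathbb Z^s$, put

$$a_j(w)=2^{-j}\mathbf E_x[\rho(x,x+2^jw)],\qquad N_J(w)=\frac1J\sum_{j<J}a_j(w).$$

The numbers $a_j(w)$ are nonincreasing in $j$ and at most $\|w\|_1$. The function $N_J$ is even, subadditive, and at most 1 on $G$. Since $a_j(2w)=2a_{j+1}(w)$, we have $|N_J(2w)-2N_J(w)|\le2\|w\|_1/J$.

Pass to a subsequence on which $N_J$ converges pointwise to some $N$. This limit is even and subadditive, and $N(2w)=2N(w)$. It therefore extends to a seminorm on $\mathbb R^s$. By Lemma 3 with $S=\mathbb Z_m^s$, its restriction to any finite set lies in the cut cone, which is closed. So $N$ has the form (5).

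Let $u$ be uniform in $U$ and $\epsilon$ uniform in $\{\pm1\}^s$. We have $\mathbf E\langle\xi,u\rangle^2=\|\xi\|_2^2$ and $\mathbf E\langle\xi,u\rangle^4\le3\|\xi\|_2^4$. Hölder's inequality gives

$$\mathbf E|\langle\xi,\epsilon\rangle|\le\|\xi\|_2\le\sqrt3\,\mathbf E|\langle\xi,u\rangle|.$$

By (5), $\mathbf E[N(\epsilon)]\le\sqrt3$. So the uniform vector $w=(\mathbf 1+\epsilon)/2$ in $\{0,1\}^s$ has $\mathbf E[N(w)]<3/2$.

A uniform element of $\mathbb Z_m^s$ is $\sum_{j<2J}2^jw_j$, where the $w_j$ are independent copies of $w$. Use $a_j\le s$ for $j<J$ and $a_j\le N_J$ for $j\ge J$. This gives

$$\mathbf E_{x,y}[\rho(x,y)]\le s\sqrt m+m\,\mathbf E[N_J(w)].$$

Far along the subsequence this is at most $2m$, a contradiction. □

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $k\ge2$ and all $n\ge n_0(k)$, some $n$-point metric $X$ has*

$$D_k(X)\ge c\,\frac{\log n}{(\log\log2k)^{5/6}}.$$

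*Proof.* Let $s=\lceil\log\log4k\rceil$. Let $Y=\mathbb Z_m^s$, with $m$ large as in Lemma 7, and view $Y$ inside $(\mathbb R/\mathbb Z)^s$ by dividing by $m$.

The *cell* $\chi(x)\in\{0,1\}^s$ of a point records which of $[0,\frac12)$ and $[\frac12,1)$ contains each coordinate. Call $x\in Y$ *typical* if at most $10s^{4/5}$ of its coordinates are within $s^{-1/5}$ of $\{0,\frac12\}$. By Markov's inequality, at least half the points are typical. By symmetry, all cells contain equally many typical points.

Let $V$ have $n'=\lfloor n/|Y|\rfloor$ vertices. For large $n$ we have $n'\ge\max\{\sqrt n,k^2\}$. Take the expander $H$ on $V$, and a family $\Pi$ of $2^s$ permutations $\pi_\chi$, one for each cell, satisfying Lemma 5 with $\kappa=k$. Let $X$ be the shortest path metric on $Y\times V$ with the following edges:

1. From $(x,i)$ to $(x+g/m,i)$, of length $1/m$, for $g\in G$.
2. From $(x,i)$ to $(x,i')$, of length 1, for each edge $ii'$ of $H$.
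3. From $(x,i)$ to $(x,\pi_{\chi(x)}(i))$, of length 1, for typical $x$.

Adding points to reach exactly $n$ cannot decrease $D_k$.

*Estimates are small on average.* Let $\rho$ have distortion $D$. By Lemma 7, its average on each $Y\times\{i\}$ is at most $2D$. Define a $k$-valued estimate on $V$ by $\rho'(i,i')=\mathbf E_{z\in Y}[\rho((z,i),(z,i'))]$. It is at most $D$ on the edges of $H$.

For the edges of $\Pi$, take independent uniform $z$ and $i$, and a uniform typical $x$. Let $i'=\pi_{\chi(x)}(i)$, which is uniform and independent of $(x,z)$. Along the route

$$(z,i),\ (x,i),\ (x,i'),\ (z,i'),$$

the expected values of $\rho$ are at most $4D$, $D$ and $4D$. So $\rho'$ averages at most $9D$ on the edges of $\Pi$. By Lemma 5, its average over all pairs is $O(D)$.

*Distances are large on average.* We count the vertices $i'$ reachable from a fixed $(z,i)$ by a walk of length at most $L$, where $L\ge1$. Lift the first component $x$ of the walk to $\mathbb R^s$. We track it by a point $p$, initially equal to $x$. Let $r=s^{1/5}$. After each step, while some $g\in G$ has $\langle x-p,g\rangle\ge r$, replace $p$ by $p+(r/s)g$.

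Each update lowers $\|x-p\|_2^2$ by at least $r^2/s$. Each edge of the first kind raises it by at most $2r/m+s/m^2\le3r/m$. So there are at most $3Ls^{4/5}$ updates.

When no update is possible, $\|x-p\|_2^2=\mathbf E_{u\in U}\langle x-p,u\rangle^2\le r^2$. Then $x$ and $p$ differ by $s^{-1/5}$ or more in at most $s^{4/5}$ coordinates. At an edge of the third kind $x$ is typical, so $\chi(x)$ and $\chi(p)$ differ in at most $11s^{4/5}$ coordinates.

The final vertex $i'$ is therefore determined by a record of the updates and the unit-length edges, in order. An update takes $O(\log s)$ bits to record, and a unit-length edge takes $O(s^{4/5}\log s)$ bits. So at most $2^{O(Ls^{4/5}\log s)}$ vertices $i'$ are reachable.

It follows that $d((z,i),(z,i'))$ has average $\Omega(\log n/(s^{4/5}\log s))$. Since $\rho\ge d$ and $s^{4/5}\log s=O(s^{5/6})$, we get $D=\Omega(\log n/s^{5/6})$. □

## 6. CONCLUSIONS

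Measuring the distance between hash values, in place of testing them for equality, does not improve the distortion on a convex set in a normed space as long as the range is finite. On finite metrics of moderate aspect ratio, the worst-case gain is doubly logarithmic in the size of the range, until the range is almost as large as the space.

The main question left open is the worst case for arbitrary aspect ratio. For fixed $k$ and large $n$, it lies between $\Omega(\log n/(\log\log2k)^{5/6})$ and $O(\log n)$. We do not know whether there are $n$-point metrics that require distortion $\Omega(\log n)$, with a constant independent of $k$, for every fixed $k$.
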